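\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\BS}{BS}
\title{A Sharp Lower Bound for Options on Target Volatility Funds\\ with Rolling-Window Volatility Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study options on a target volatility strategy (TVS) whose manager freely chooses a portfolio of $n$ risky assets. When the targeting algorithm knows the covariance matrix, Daluiso et al.\ (2021) price them by a Black and Scholes (BS) formula at the target volatility, with a drift due to hedging costs. We determine how close to this price a contract can come when the leverage is a function of the current allocation and of the last $m$ returns, and is asymptotically on target for every fixed portfolio. The assets follow a BS model with constant coefficients, rebalancing is frequent, $n/m\to\gamma\in(0,1)$, and we take the worst case over managers and markets.

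For $\gamma\le1/4$, the lowest achievable price of a monotone Lipschitz payoff is the value of a one-dimensional control problem in which drift and volatility range over an explicit ellipse. The ordinary sample volatility attains it. For calls and puts without hedging costs, it is the BS price at $1/(1-\sqrt\gamma)$ times the target volatility. The threshold $1/4$ is sharp: above it, again for calls and puts without hedging costs, we construct a strictly better rule and find the exact optimal multiplier.
\end{abstract}

\noindent\textbf{AMS classification codes:} 91G20, 93E20, 60B20, 62C20.

\tableofcontents

\section{Introduction}
A target volatility strategy (TVS) scales a risky portfolio so that its volatility stays near a contractual level $\bar\sigma$. This is attractive to a bank that sells protection on a managed fund, because it seems to make the manager's choices almost irrelevant to the price.

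Daluiso, Nastasi, Pallavicini and Polo (2021) make this precise. Without hedging costs, every allocation gives the Black and Scholes (BS) price at volatility $\bar\sigma$. With hedging costs, BS assets and a monotone payoff, the worst manager changes only the drift. Their targeting algorithm uses the true covariance matrix, whereas a contract must work with observed returns.

For one risky asset the effect of estimation is well understood. Torricelli (2018) shows that prices are approximately of BS type. Liu and Gauthier (2026) identify the high-frequency limit of an index based on exponentially weighted volatility, whose bias vanishes as the window grows. With many assets a second effect appears, since the manager can select portfolios whose risk happens to be underestimated. For the sample covariance this is classical: see Silverstein (1985) for the smallest eigenvalue and El Karoui (2013) for Markowitz portfolios. Better estimators are known for several losses, among them the weighted Cholesky estimator of James and Stein (1961) and the shrinkers of Donoho and Ghorbani (2018) for spiked models. One might therefore hope that a better targeting rule would restore the BS formula.

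We show that no rolling-window rule does so when the number of assets $n$ is proportional to the window length $m$, and we compute the best possible price. The rule need not come from a covariance estimate. We only require that it works for a manager who holds a fixed portfolio. We consider BS assets, unconstrained allocations and frequent rebalancing, in the limit $n/m\to\gamma$ and in the worst case over markets.

If $\gamma\le1/4$, every such rule leaves the manager an explicit ellipse of drifts and volatilities, and the sample volatility leaves nothing more (Theorem~\ref{thm:small}). The solution of Daluiso et al.\ is one point of this ellipse. The difference is large. At $\gamma=1/9$, with zero rates and costs, a $5\%$ target must be priced at a volatility of $7.5\%$, and a two-year at-the-money call rises from $2.82\%$ to $4.23\%$ of the notional.

The threshold has a statistical meaning. Regress the in-sample returns of a portfolio on the first $i$ assets. For a fixed portfolio, the adjusted coefficient of determination is asymptotically non-decreasing in $i$. We prove that no rule can exclude a portfolio that passes this test, and that the extremal portfolios all pass it exactly when $\gamma\le1/4$. For $\gamma>1/4$ the contract can exploit their failure, and we find the optimal way to do so for calls and puts without hedging costs (Theorem~\ref{thm:large}).

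Two ideas are borrowed from James and Stein (1961): reweighting the Cholesky factor, and using triangular invariance to obtain lower bounds. We replace exact invariance by a Gaussian prior, so that our bounds hold for covariance matrices whose condition number does not grow with $n$. The random matrix tools are credited where they are used.

Section~\ref{sec:tvs} describes the contract and Section~\ref{sec:pricing} states the pricing results. Sections~\ref{sec:small} and~\ref{sec:large} prove them below and above the threshold.

\section{Target Volatility Strategy}\label{sec:tvs}
\subsection{The Strategy Price Process}
We set rates and fees to zero, as deterministic values only rescale the payoff. Under the pricing measure
\[
\frac{dS^i_t}{S^i_t}=-\mu_i\,dt+(U^\top dW_t)_i,\qquad i=1,\dots,n,
\]
where $\mu$ is the vector of hedging costs and $U$ is upper triangular with positive diagonal. The covariance matrix is $\Sigma=U^\top U$. We write $\mu=-\theta U^\top e$, with $|e|=1$ and $\theta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. The number $\theta\ge0$ is fixed throughout. A \emph{market} is a pair $(U,e)$, and $\mathcal M_M$ is the set of markets for which the spectrum of $\Sigma$ lies in $[1/M,M]$.

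The weights are reset at intervals $\Delta$, and the strategy stays in cash for the first $m$ intervals. At each later date the manager, who knows the market and its past, either stays in cash or chooses $\alpha\in\mathbb R^n\setminus\{0\}$. The strategy then keeps the weights $\omega\alpha$ until the next date, where $\omega$ is the contractual leverage. In terms of the \emph{exposure} $\beta\coloneqq\omega U\alpha/\bar\sigma$, the index satisfies
\begin{equation}\label{eq:I}
\frac{dI_t}{I_t}=\bar\sigma\theta c_t\,dt+\bar\sigma\sigma_t\,dB_t,\qquad c\coloneqq e\cdot\beta,\quad\sigma\coloneqq|\beta|.
\end{equation}
Here $dB=\beta\cdot dW/|\beta|$, or $e\cdot dW$ when $\beta=0$, so $B$ is a Brownian motion. Exact targeting means $\sigma=1$, and the optimal allocations of Daluiso et al.\ are $\beta=\pm e$.

\subsection{Volatility Targeting Rules}
Let $X$ be the $m\times n$ matrix of the last $m$ log-returns, divided by $\sqrt\Delta$. A \emph{rule} is a function $\omega(\alpha,X)\ge0$, continuous in $\alpha$ and Borel in $X$. We consider sequences of rules in the regime
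\begin{equation}\label{eq:regime}
m\to\infty,\qquad n/m\to\gamma\in(0,1),\qquad m^2\Delta\to0,
\end{equation}
and we put $g\coloneqq\sqrt\gamma$. Random quantities converge in probability, and ``w.h.p.'' means with probability tending to one.

The relative entropy between the law of $X$ and its centred version is $O(mn\Delta)$, uniformly on $\mathcal M_M$. In statements about a single window we may therefore take $X=ZU$, where $Z$ has independent standard Gaussian entries.

A sequence of rules is \emph{on target} on $\mathcal M_M$ if, for every $\varepsilon>0$,
\[
\sup_{\mathcal M_M}\ \sup_{\alpha\ne0}\ \mathbb P\big(\big|\omega(\alpha,X)|U\alpha|-\bar\sigma\big|>\varepsilon\big)\to0 .
\]
The basic example is the \emph{sample rule}
\begin{equation}\label{eq:sample}
\omega(\alpha,X)\coloneqq\frac{\bar\sigma}{\max\{|X\alpha|/\sqrt m,\ |\alpha|/L\}},\qquad L\coloneqq\frac{2\sqrt M}{1-g}.
\end{equation}
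The second term caps the leverage and gives $\sigma\le L\sqrt M$. The smallest singular value of $Z/\sqrt m$ tends to $1-g$ (Silverstein, 1985), so w.h.p.\ the cap is inactive for all $\alpha$. The rule is on target because $|X\alpha|^2/|U\alpha|^2\sim\chi^2_m$.

\section{Derivative Pricing}\label{sec:pricing}
Let $\Phi$ be a monotone Lipschitz payoff. As in Daluiso et al., the price for a given rule and market is $V\coloneqq\sup\E[\Phi(I_T)]$, where the supremum is over the manager's strategies.

\subsection{Stochastic Optimal Control Problem}
For a compact set $\mathcal K\subset\mathbb R^2$, let $v(\mathcal K)$ be the supremum of $\E[\Phi(I_T)]$ under \eqref{eq:I} over progressively measurable controls $(c,\sigma)$ with values in $\mathcal K\cup\{0\}$, on any filtered space with a Brownian motion $B$. The relevant set is the ellipse
\[
\mathcal E_\gamma\coloneqq\{(c,\sigma):(\sigma-1)^2\le\gamma(\sigma^2-c^2)\}.
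\]
Its boundary consists of the points $(\pm c_\rho,\sigma_\rho)$, where
\[
\sigma_\rho\coloneqq\frac1{1-g\rho},\qquad c_\rho\coloneqq\frac{\sqrt{1-\rho^2}}{1-g\rho},\qquad -1\le\rho\le1 .
\]
The associated Hamilton-Jacobi-Bellman equation is
\[
\partial_tv+\max_{|\rho|\le1}\Big(\bar\sigma\theta c_\rho I|\partial_Iv|+\tfrac12\bar\sigma^2\sigma_\rho^2I^2\partial^2_{I}v\Big)^+=0,\qquad v(T,\cdot)=\Phi .
\]
The constant control $\rho=0$ gives the formula of Daluiso et al. The control $\rho=2g/(1+\gamma)$ has the same drift, but multiplies the volatility by $(1+\gamma)/(1-\gamma)$.

Write $\BS(s)$ for the driftless BS price of $\Phi$ at volatility $s$. For a convex payoff, an upper bound on the volatility gives the corresponding BS bound on the price (El Karoui, Jeanblanc-Picqu\'e and Shreve, 1998). Hence, for $\theta=0$ and a call or a put, $v(\mathcal E_\gamma)=\BS(\bar\sigma/(1-g))$.

\subsection{The Lowest Achievable Price}
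In the regime \eqref{eq:regime}, we call $V^*$ the \emph{minimax price} if both of the following hold.
\begin{itemize}
\item[(L)] For every $\varepsilon>0$ there is $M$ such that every sequence of rules on target on $\mathcal M_M$ satisfies $\liminf\sup_{\mathcal M_M}V\ge V^*-\varepsilon$.
\item[(U)] For every $M$, some sequence of rules on target on $\mathcal M_M$ satisfies $\limsup\sup_{\mathcal M_M}V\le V^*$.
\end{itemize}

\begin{theorem}\label{thm:small}
Let $\theta\ge0$ and let $\Phi$ be monotone and Lipschitz. For every $\gamma\in(0,1)$, the price under the sample rule tends to $v(\mathcal E_\gamma)$, uniformly on $\mathcal M_M$. If $\gamma\le1/4$, then $v(\mathcal E_\gamma)$ is the minimax price.
\end{theorem}

For $1/4<\gamma<1$ set $u_*\coloneqq1+4\gamma$ and $\psi_*\coloneqq(1+u_*)(5-u_*)$, and solve
\begin{equation}\label{eq:ode}
\frac{du}{d\psi}=\frac{(1+u)^2-\psi}{4u\psi},\qquad u(\psi_*)=u_*,
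\end{equation}
for $\psi\ge\psi_*$. Since $u_*>2$, the numerator starts positive. While it stays positive,
\begin{equation}\label{eq:38}
0<\frac{d\log(1+u)}{d\log\psi}\le\frac{1+u}{4u}\le\frac38 .
\end{equation}
So there is a first $\psi_0$ at which $(1+u)^2=\psi$. We define $\kappa(\gamma)\coloneqq u(\psi_0)$.

\begin{theorem}\label{thm:large}
Let $1/4<\gamma<1$, let $\theta=0$, and let $\Phi$ be a call or a put. The minimax price is $\BS(\kappa(\gamma)\bar\sigma)$. Moreover
\[
\kappa(\gamma)<\frac1{1-\sqrt\gamma},\qquad\lim_{\gamma\to1}(1-\gamma)\kappa(\gamma)^2=\frac{27}2\exp(2/3).
\]
\end{theorem}

Near $\gamma=1$ the optimal multiplier is thus of order $(1-\gamma)^{-1/2}$, while that of the sample rule is of order $(1-\gamma)^{-1}$.

\subsection{From Exposures to Prices}
Let $\mathcal A(X)$ be the set of pairs $(c,\sigma)$ produced by all $\alpha\ne0$. A \emph{step control} is adapted to $B$, is constant on the intervals of a finite partition, and takes finitely many values.

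\begin{lemma}\label{lem:price}
Consider a sequence of rules and of markets in $\mathcal M_M$.
\begin{itemize}
\item[(a)] If $\mathcal A(X)$ always lies in a fixed bounded set and $\sup_{a\in\mathcal A(X)}\operatorname{dist}(a,\mathcal K)\to0$, then $\limsup V\le v(\mathcal K)$.
\item[(b)] Fix a step control with expected payoff $v_0$. If w.h.p.\ each of its nonzero values is at distance less than $\varepsilon\le1$ from $\mathcal A(X)$, then $\liminf V\ge v_0-C\varepsilon$, with $C$ independent of $\varepsilon$, $M$ and the rules. If $\theta=0$, only the coordinate $\sigma$ needs to be matched.
\end{itemize}
\end{lemma}
\begin{proof}
For bounded controls $a,a'$ driven by the same $B$, the usual $L^2$ estimate for \eqref{eq:I} gives
\begin{equation}\label{eq:stab}
\big|\E[\Phi(I_T)]-\E[\Phi(I'_T)]\big|\le C\Big(\E\int_0^T|a_t-a'_t|^2dt\Big)^{1/2}.
\end{equation}
For (a), compare the manager's control with a measurable nearest point in $\mathcal K\cup\{0\}$.

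For (b), at each date the manager evaluates the step control on the path of $B$ generated so far. If the value is nonzero, he takes the first $\alpha$ in a countable dense set that matches it within $\varepsilon$. If the value is zero or no such $\alpha$ exists, he stays in cash. His control is bounded, and its error exceeds $\varepsilon$ only on a set of times of expected length $o(1)$. Now apply \eqref{eq:stab}.
\end{proof}

The value $v(\mathcal K)$ is also the supremum over step controls (Krylov, 1980, Chapter~3; El Karoui, Nguyen and Jeanblanc-Picqu\'e, 1987). For $\mathcal K=\mathcal E_\gamma$, monotonicity of $\Phi$ lets us move $c$ to the boundary of the ellipse. By \eqref{eq:stab}, it then suffices to use step controls with values $0$ and $(\pm c_\rho,\sigma_\rho)$, $|\rho|<1$.

\section{Below the Threshold}\label{sec:small}
Write $Z=\sqrt m\,QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. By the Bartlett decomposition, $Q$ and the entries of $R$ are independent, $mR_{ii}^2\sim\chi^2_{m-i+1}$, and $R_{ij}\sim\mathcal N(0,1/m)$ for $i<j$. The norms of $R$ and $R^{-1}$ are bounded w.h.p. The Cholesky factor of $X^\top X/m$ is $Y\coloneqq RU$, and it is a function of $X$.

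We say that a random vector $y\in\mathbb R^n$ has a \emph{passive profile} if
\begin{equation}\label{eq:profile}
\sum_{i>sn/\gamma}y_i^2\to(1-s)F(s)\qquad\text{for all }s\in[0,\gamma],
\end{equation}
where $F$ is non-increasing, $F(0)=1$ and $F(\gamma)=0$. For $y=Y\alpha$, the function $1-F$ is the limit of the adjusted coefficient of determination mentioned in the Introduction.

\subsection{The Extremal Allocations}
Let $\Gamma\coloneqq R^\top R$ and let $e_1,\dots,e_n$ be the coordinate vectors. For $|\rho|<1$ put
\[
h_\rho(\lambda)\coloneqq\frac1{1+\rho^2+\rho(\lambda-1-\gamma)/g},\qquad\beta_\rho\coloneqq\sqrt{1-\rho^2}\,h_\rho(\Gamma)e_1 .
\]
The denominator is positive on the limiting spectrum $[(1-g)^2,(1+g)^2]$ of $\Gamma$, so $\beta_\rho$ is well defined w.h.p.

We use the following known fact. Let $H$ be symmetric with spectrum in a fixed compact subset of $(0,\infty)$, and let $G$ be an independent $n\times l$ standard Gaussian matrix, with $\lim l/n\in(0,1)$. Let $\Pi$ be the orthogonal projection on the range of $H^{1/2}G$. If $t>0$ satisfies $n^{-1}\Tr[tH(\Id+tH)^{-1}]-l/n\to0$, then
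\begin{equation}\label{eq:sketch}
a^\top(\Id-\Pi)b-a^\top(\Id+tH)^{-1}b\to0
\end{equation}
for bounded vectors $a,b$ independent of $G$. This is the deterministic equivalent of Rubio and Mestre (2011) for $\epsilon(H^{1/2}GG^\top H^{1/2}/n+\epsilon)^{-1}$, in the limit $\epsilon\downarrow0$. The limit is uniform because the nonzero eigenvalues are bounded below w.h.p. See also Derezi\'nski et al.\ (2020).

\begin{lemma}\label{lem:beta}
We have $|R\beta_\rho|\to1$, $e_1\cdot\beta_\rho\to c_\rho$ and $|\beta_\rho|\to\sigma_\rho$. The vector $R\beta_\rho$ has a passive profile if and only if $2g\rho\le1$.
\end{lemma}
\begin{proof}
Put $\lambda=1+\gamma-2g\cos\varphi$, and let $\langle\cdot\rangle$ denote integration against $\frac2\pi\sin^2\varphi\,d\varphi$ on $[0,\pi]$. Since $h_g=1/\lambda$, the Marchenko-Pastur law and rotation invariance give $e_1^\top f(\Gamma)e_1\to\langle fh_g\rangle$ for $f$ continuous near the limiting spectrum.

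The function $h_\rho$ is the generating function of the Chebyshev polynomials of the second kind. A product of three of these has integral one if the degrees are $i+j$, $i+k$, $j+k$ for some integers $i,j,k\ge0$, and zero otherwise. Thus
\begin{equation}\label{eq:triple}
\langle h_ah_bh_c\rangle=\frac1{(1-ab)(1-ac)(1-bc)} .
\end{equation}
As $h_0=1$, the three limits follow.

Fix $0<s<\gamma$ and let $l=\lfloor sn/\gamma\rfloor$. Because $R$ is triangular,
\[
\sum_{i>l}(R\beta_\rho)_i^2=\min\big\{|\Gamma^{1/2}(\beta_\rho-b)|^2:b\in\operatorname{span}(e_1,\dots,e_l)\big\}.
\]
By invariance under rotations fixing $e_1$, the law is unchanged if we replace $e_2,\dots,e_l$ by independent Gaussian vectors. For $t=s/((1-s)(\gamma-s))$ we have
\[
\frac1{1+t\lambda}=(1-s)(1-s/\gamma)\,h_{s/g}(\lambda),\qquad\Big\langle\frac{t\lambda}{1+t\lambda}\,h_g\Big\rangle=\frac s\gamma .
\]
We apply \eqref{eq:sketch} with this $t$ and then minimize over the coefficient $z$ of $e_1$. The limit is
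\[
(1-s)(1-s/\gamma)(1-\rho^2)\min_z\big\langle(h_\rho-z)^2h_{s/g}\big\rangle .
\]
By \eqref{eq:triple} this equals $(1-s)F(s)$, with
\[
F(s)=\frac{\rho^2(1-s/\gamma)}{(1-\rho s/g)^2}\qquad(s>0).
\]
We have $F(0+)\le1$, and $F'(s)\le0$ if and only if $\rho(2\gamma-s)\le g$. This holds for all $s\in(0,\gamma)$ exactly when $2g\rho\le1$.
\end{proof}

\subsection{Arbitrary Targeting Rules}
Divide the coordinates into $k$ blocks $\{i:(j-1)n/k<i\le jn/k\}$. Put $\ell\coloneqq\gamma/k$, $s_j\coloneqq(j-1)\ell$ and $a_j\coloneqq\sqrt{1-s_j}$. Let $A$ be diagonal and equal to $a_j$ on block $j$, and let $N$ be the part of $R$ strictly above the diagonal blocks.

Setting entries of a centred Gaussian matrix with independent entries to zero does not increase its expected norm. Gaussian concentration therefore gives, w.h.p.,
\begin{equation}\label{eq:block}
\|N\|\le2,\qquad\|R-A-N\|\le4\sqrt\ell .
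\end{equation}

\begin{proposition}\label{prop:transfer}
Consider finitely many vectors $\beta=\beta(R)$ such that $R\beta$ has a passive profile and $(e_1\cdot\beta,|\beta|)$ tends to a constant. For every $\varepsilon>0$ there is $M$ with the following property. For every sequence of rules on target on $\mathcal M_M$, there are markets in $\mathcal M_M$ in which, w.h.p., all these constants are at distance less than $\varepsilon$ from $\mathcal A(X)$. If only $|\beta|$ is assumed to converge, the same holds for the coordinate $\sigma$.
\end{proposition}
\begin{proof}
We construct two markets that share the same data $X$. An allocation that is fixed in advance in the first market will have the desired exposure in the second. Below, $C$ does not depend on $k$.

\emph{Step 1: the prior.} Let $\delta\coloneqq k^{-2}$, let $E$ be diagonal and equal to $\delta^j$ on block $j$, and let $\Xi$ be an independent copy of $N$. Put
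\[
U\coloneqq E(\Id-\Xi)^{-1},
\]
and let $e$ be an independent uniform unit vector supported on the first block. Since $\Xi^k=0$, w.h.p.\ $\|U\|\le2^k$ and $\|U^{-1}\|\le3k^{2k}$. So w.h.p.\ the market lies in $\mathcal M_M$, with $M\coloneqq9k^{4k}$.

\emph{Step 2: a part of $R$ that the data do not reveal.} We have $Y=RE+Y\Xi$. In particular, the diagonal blocks of $Y$ are those of $RE$. Denote by a superscript $j$ the part of block column $j$ above the diagonal block, and by $Y_{<j}$ the principal submatrix on the earlier blocks. With $\Lambda_j\coloneqq\delta^jY_{<j}^{-1}$,
\begin{equation}\label{eq:obs}
Y_{<j}^{-1}Y^j=\Xi^j+\Lambda_jN^j .
\end{equation}
Define a strictly block upper triangular matrix $\tilde N$ by
\begin{equation}\label{eq:hidden}
\tilde N^j\coloneqq(\Id+\Lambda_j^\top\Lambda_j)^{-1/2}(N^j-\Lambda_j^\top\Xi^j).
\end{equation}

Reveal $Q$ and the diagonal blocks of $R$, and then the pairs $(N^j,\Xi^j)$ in increasing order of $j$. At stage $j$ the matrix $Y_{<j}$ is known, and \eqref{eq:obs} and \eqref{eq:hidden} are conditionally jointly Gaussian and uncorrelated. The conditional law of the first depends only on $Y_{<j}$, and that of the second is the law of $N^j$. The joint law thus factorizes: $\tilde N$ has the law of $N$ and is independent of $X=\sqrt m\,QY$.

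The linear equations \eqref{eq:obs} and \eqref{eq:hidden} determine $(N^j,\Xi^j)$. Hence $U=\mathcal U(X,\tilde N)$ for a measurable function $\mathcal U$.

Finally, $Y_{<j}^{-1}=(\Id-\Xi)_{<j}E_{<j}^{-1}(R^{-1})_{<j}$ gives $\|\Lambda_j\|\le C\delta$ w.h.p. So $\|\tilde N-N\|\le Ck\delta$, and by \eqref{eq:block}
\begin{equation}\label{eq:close}
\|R-A-\tilde N\|\le Ck^{-1/2}\qquad\text{w.h.p.}
\end{equation}

\emph{Step 3: a fixed allocation.} Take one of the given vectors $\beta$, with its function $F$. Independently of everything else, draw a unit vector $b$ whose blocks are independent and uniform on the spheres $|b_j|^2=F(s_j)-F(s_{j+1})$. Put $\alpha\coloneqq U^{-1}b$. Given $(U,b)$, this allocation is deterministic and $|U\alpha|=1$. Since the rules are on target,
\begin{equation}\label{eq:omega}
\omega(\alpha,X)\to\bar\sigma .
\end{equation}

By \eqref{eq:close}, w.h.p.\ $Y\alpha=Rb$ is within $Ck^{-1/2}$ of $y\coloneqq(A+\tilde N)b$. The vector $y$ is independent of $X$, and its law is invariant under orthogonal maps of the individual blocks. Its blocks satisfy
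\begin{equation}\label{eq:norms}
|y_j|^2\to a_j^2|b_j|^2+\ell F(s_{j+1})=(1-s_j)F(s_j)-(1-s_{j+1})F(s_{j+1}).
\end{equation}

\emph{Step 4: the second market.} Take an independent copy $R^\circ$ of $R$, with the corresponding $N^\circ$ and $\beta^\circ$. In each block, draw uniformly an orthogonal map that sends the direction of $(R^\circ\beta^\circ)_j$ to that of $y_j$. A zero block is assigned an independent uniform direction. Let $O$ be the direct sum of these maps.

The directions of the $y_j$ are independent, uniform, and independent of $(X,R^\circ)$. So $O$ is Haar distributed on the block orthogonal group and is independent of $(X,R^\circ)$. Comparing \eqref{eq:norms} with \eqref{eq:profile} gives $|OR^\circ\beta^\circ-y|\to0$. Now set
\[
\tilde N'\coloneqq ON^\circ O^\top,\qquad U'\coloneqq\mathcal U(X,\tilde N'),\qquad e'\coloneqq Oe_1,\qquad R'\coloneqq Y(U')^{-1}.
\]
Given $(X,O)$, the matrix $\tilde N'$ has the law of $N$. Therefore $(X,\tilde N',U',e')$ has the same law as $(X,\tilde N,U,e)$, and \eqref{eq:close} holds for the primed matrices.

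Since $O$ commutes with $A$, we obtain, w.h.p.\ and up to errors $Ck^{-1/2}$,
\[
R'O\beta^\circ\approx O(A+N^\circ)\beta^\circ\approx OR^\circ\beta^\circ\approx y\approx Y\alpha=R'U'\alpha .
\]
The inverse of $R'$ is bounded w.h.p., so $|U'\alpha-O\beta^\circ|\le Ck^{-1/2}$. By \eqref{eq:omega}, the exposure of $\alpha$ in the market $(U',e')$ is also within $Ck^{-1/2}$ of $O\beta^\circ$. Moreover $e'\cdot O\beta^\circ=e_1\cdot\beta^\circ$ and $|O\beta^\circ|=|\beta^\circ|$.

For large $k$, the required event thus holds w.h.p.\ under the prior. The prior is the same for all the given vectors, so the finitely many events hold together. By averaging, they hold w.h.p.\ in some deterministic sequence of markets in $\mathcal M_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Gordon (1988) shows that, for a closed subset $\mathcal S$ of the unit sphere with Gaussian width $w(\mathcal S)$,
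\[
\mathbb P\Big(\sup_{\beta\in\mathcal S}\big||Z\beta|-\sqrt m\big|>w(\mathcal S)+1+t\Big)\le2\exp(-t^2/2).
\]
The slice $\{e\cdot\beta=\cos\varphi\}$ has width at most $\sqrt n\sin\varphi$. Taking a fine finite net of angles and using $\|R\|\le2$ w.h.p., we get, simultaneously for all $\beta$,
\[
\big||R\beta|-|\beta|\big|\le g\sqrt{|\beta|^2-(e\cdot\beta)^2}+o_{\mathbb P}(1)|\beta| .
\]
Under the sample rule, w.h.p.\ the set of exposures is $\{|R\beta|=1\}$. By compactness, the largest distance from a point of $\mathcal A(X)$ to $\mathcal E_\gamma$ tends to zero. Lemma~\ref{lem:price}(a) gives $\limsup V\le v(\mathcal E_\gamma)$ along any sequence of markets.

By Lemma~\ref{lem:beta} and rotation invariance, $\mathcal A(X)$ approaches each point $(\pm c_\rho,\sigma_\rho)$ with $|\rho|<1$. Lemma~\ref{lem:price}(b) then gives $\liminf V\ge v(\mathcal E_\gamma)$. This proves the first claim and (U).

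If $\gamma\le1/4$, all the vectors $\pm R\beta_\rho$ have a passive profile. Choose a nearly optimal step control with values $0$ and $(\pm c_\rho,\sigma_\rho)$, and apply Proposition~\ref{prop:transfer} to the corresponding vectors. Lemma~\ref{lem:price}(b) gives (L).
\end{proof}

\section{Above the Threshold}\label{sec:large}
\subsection{The Smallest Eigenvalue with Weights}
A \emph{weight} is a positive continuous function $d$ on $[0,\gamma]$. Put $D\coloneqq\operatorname{diag}(d(\gamma i/n))$, and let $\lambda(d)$ be the smallest eigenvalue of $R^\top DR$. A \emph{characteristic} of $d$ is a function $x\in C^1[0,\gamma]$ with $x>0$, $x'>0$ and
\begin{equation}\label{eq:char}
\frac1{d(s)}+\frac1{x'(s)}=\frac{1-\gamma}{x(\gamma)}+2\int_s^\gamma\frac{dt}{x(t)} .
\end{equation}
With $\tau\coloneqq x'/x$ and $\eta\coloneqq(1-s)/x-1/x'$, this is equivalent to
\begin{equation}\label{eq:dyson}
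x(s)=x(0)+\int_0^sx\tau,\qquad\eta(s)=\frac1{d(s)}+\int_s^\gamma\eta\tau,\qquad\frac1\tau=1-s-x\eta .
\end{equation}
To see this, differentiate the identity $(\eta-1/d)+(1/d+1/x')=(1-s)/x$. The second equation is linear in $\eta$ with a positive kernel, so $\eta\ge1/d$.

\begin{lemma}\label{lem:edge}
(a) If $x$ is a characteristic of $d$, then $\lambda(d)\ge x(0)-o_{\mathbb P}(1)$.

(b) If $z>0$ and no characteristic of $d$ has $x(0)=z$, then $\lambda(d)\le z+o_{\mathbb P}(1)$.
\end{lemma}
\begin{proof}
A subscript $j$ on a function denotes its value at $s_j$. Let $R_0\coloneqq A+N$, let $D_0$ equal $d_j$ on block $j$, and let $\lambda_0$ be the smallest eigenvalue of $R_0^\top D_0R_0$. By \eqref{eq:block}, w.h.p.\ $|\lambda(d)-\lambda_0|\le o_k(1)$, a quantity that vanishes as $k\to\infty$.

(a) Let $N_j$ be block row $j$ of $N$, which acts on the later blocks $\beta_{>j}$. Then
\[
\lambda_0\ge\min_{|\beta|=1}\ \max_{|y|\le2\max d}\ \sum_j\Big(2y_j\cdot(a_j\beta_j+N_j\beta_{>j})-\frac{|y_j|^2}{d_j}\Big).
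\]
Consider the Gaussian processes
\[
\mathcal X=\sum_j\big(y_j\cdot N_j\beta_{>j}+\zeta_j|y_j||\beta_{>j}|\big),\qquad
\mathcal Y=\sum_j\Big(|\beta_{>j}|\,f_{jj}\cdot y_j+|y_j|\sum_{i>j}f_{ji}\cdot\beta_i\Big),
\]
where the scalars $\zeta_j$ and the entries of the vectors $f_{ji}$ are independent $\mathcal N(0,1/m)$ variables. The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
\[
\frac1m\sum_j\big(|y_j||y_j'|-y_j\cdot y_j'\big)\big(|\beta_{>j}||\beta'_{>j}|-\beta_{>j}\cdot\beta'_{>j}\big)\ge0,
\]
and it vanishes for $\beta=\beta'$. Under these conditions, the min-max of $\mathcal X$ plus a continuous deterministic function stochastically dominates that of $\mathcal Y$ plus the same function (Gordon, 1985). The terms in $\zeta_j$ are $o_{\mathbb P}(1)$, so it suffices to bound the problem with $\mathcal Y$ from below.

Up to a uniform error $o_{\mathbb P}(1)$, we may take $f_{1i},\dots,f_{ii}$ orthogonal and of length $\sqrt\ell$. Let $-b_i$ be the component of $\beta_i$ along $f_{ii}$, let $t_i$ be the norm of the remainder, and put $r_i\coloneqq\sqrt\ell\,|\beta_{>i}|$. Then
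\[
2\sum_{j<i}|y_j|f_{ji}\cdot\beta_i\ge-\frac{t_i^2}{\eta_i\tau_i}-\ell\eta_i\tau_i\sum_{j<i}|y_j|^2 .
\]
Choose $y_j=(a_j\beta_j+|\beta_{>j}|f_{jj})/\eta_j$, which is allowed because $\eta\ge1/d$. By the second equation in \eqref{eq:dyson}, the objective is at least
\[
\sum_j\Big(\frac{(a_jb_j-r_j)^2+a_j^2t_j^2}{\eta_j}-\frac{t_j^2}{\eta_j\tau_j}\Big)-o_k(1).
\]
By the first equation,
\[
x(0)=\sum_j\big(x_j(b_j^2+t_j^2)-x_j\tau_jr_j^2\big)+o_k(1).
\]
By the third, the difference of these two sums is $\sum_j(b_j-a_j\tau_jr_j)^2/(\eta_j\tau_j)\ge0$. Letting $k\to\infty$ proves (a).

(b) We use the resolvent equations for a matrix with a variance profile, as in Hachem, Loubaton and Najim (2007). Suppose that $\mathbb P(\lambda(d)>z+3\varepsilon)$ stays away from zero along a subsequence. For large $k$, Gaussian concentration of $\sqrt{\lambda_0}$ gives $\lambda_0>z+\varepsilon$ w.h.p.\ along it. Put
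\[
H\coloneqq\begin{pmatrix}z\,\Id&R_0^\top\\R_0&D_0^{-1}\end{pmatrix}.
\]
After rescaling its diagonal to one, $H$ has eigenvalues $1\pm\varsigma_i$, where the $\varsigma_i$ are the singular values of $D_0^{1/2}R_0/\sqrt z$. So w.h.p.\ $\|H^{-1}\|\le C$, with $C$ independent of $k$. The diagonal blocks of $H^{-1}$ are $(z-R_0^\top D_0R_0)^{-1}$ and $(D_0^{-1}-R_0R_0^\top/z)^{-1}$, and both are negative definite.

Let $G\coloneqq(H-\mathrm it)^{-1}$ for $t>0$. Gaussian integration by parts gives
\[
\E\big[(\E H-\mathrm it-\Theta)G\big]=\Id .
\]
Here $\Theta_{11}$ and $\Theta_{22}$ are diagonal. On block $j$ they equal $m^{-1}\sum_{i<j}\Tr_iG_{22}$ and $m^{-1}\sum_{i>j}\Tr_iG_{11}$, where $\Tr_i$ is the trace over block $i$. The nonzero entries of $\Theta_{12}$ and $\Theta_{21}$ are the corresponding entries of $G^\top/m$, so these blocks have norm $O(m^{-1/2}t^{-1})$. By the Gaussian Poincar\'e inequality, the normalized traces have variance $O(m^{-2}t^{-4})$.

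Take normalized traces over block $j$ in each of the four positions. Let $m\to\infty$ along a further subsequence and then $t\to0$, using $\|G-H^{-1}\|\le C^2t$ w.h.p. We obtain real $2\times2$ matrices $\mathcal G_j$, of norm at most $C$ and with nonpositive diagonal, such that
\[
\begin{pmatrix}x_j&a_j\\a_j&\eta_j\end{pmatrix}\mathcal G_j=\Id,\qquad
x_j\coloneqq z-\ell\sum_{i<j}\mathcal G_i^{22},\qquad\eta_j\coloneqq\frac1{d_j}-\ell\sum_{i>j}\mathcal G_i^{11}.
\]
With $\tau_j\coloneqq(a_j^2-x_j\eta_j)^{-1}$, this says $-\mathcal G_j^{22}=x_j\tau_j$ and $-\mathcal G_j^{11}=\eta_j\tau_j$. In particular $0<\tau_j\le C/z$.

These are the Riemann sums of \eqref{eq:dyson}. The linear interpolations of $x_j$ and $\eta_j-1/d_j$ are bounded and Lipschitz, uniformly in $k$. By the Arzel\`a-Ascoli theorem, a subsequence converges to a solution of \eqref{eq:dyson} with $\tau>0$ and $x(0)=z$. This contradicts the assumption.
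\end{proof}

\subsection{The Optimal Weight: Explicit Solution}
\begin{lemma}\label{lem:weight}
Let $1/4<\gamma<1$. There are a non-constant weight $d$, a characteristic $x$ of $d$, and a continuous probability density $q\ge1$ on $[0,\gamma]$ such that
\begin{equation}\label{eq:adm}
(1-s)d(s)+\int_0^sd\le1=\int_0^\gamma qd\qquad\text{for all }s,
\end{equation}
and such that $P(s)\coloneqq\int_0^sqd^2$ and $w\coloneqq q\,(d/x')^2$ satisfy
\begin{equation}\label{eq:adj}
w'=-\frac{2P}{x^2},\qquad w(0)=\kappa^2,\qquad w(\gamma)=\frac{(1-\gamma)P(\gamma)}{x(\gamma)^2}.
\end{equation}
\end{lemma}
\begin{proof}
We join two pieces. Let $u$ solve \eqref{eq:ode} and let $x_*\coloneqq1/(2u_*+8)$. For $\psi\in[\psi_*,\psi_0]$ put
\[
x=x_*\exp\Big(-\int_{\psi_*}^\psi\frac{1+u(t)}{2tu(t)}\,dt\Big),\qquad s=\frac x2\big((1+u)^2-\psi\big),\qquad d=\frac{1+u}\psi,\qquad q=1 .
\]
Equation~\eqref{eq:ode} gives $ds/d\psi=-x/2$. So $s$ decreases from $s_*\coloneqq x_*(1+u_*)(u_*-2)$ to $0$. With $s$ as the variable,
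\[
\psi'=-\frac2x,\qquad x'=\frac du,\qquad\frac1d+\frac1{x'}=\psi,\qquad\Big(\frac s\psi\Big)'=d^2,\qquad(u^2)'=-\frac{2s}{\psi x^2}.
\]
Hence $P=s/\psi$ and $w=u^2$. The differentiated form of \eqref{eq:char} and the first two conditions in \eqref{eq:adj} hold on $[0,s_*]$. By \eqref{eq:38}, $d$ is strictly increasing there, and it ends at $d_*\coloneqq1/(5-u_*)$.

Let $\varrho\coloneqq x_*u_*/d_*$, so that $s_*+\varrho/2=\gamma$. On $[s_*,\gamma]$ the function $\xi\coloneqq\varrho/(\varrho+s_*-s)$ increases from $1$ to $2$, with $\xi'=\xi^2/\varrho$. Put
\[
d=d_*,\qquad x=x_*\xi,\qquad q=\xi^2\big(1+4(\xi-1)/u_*\big)\ge1 .
\]
Then
\[
x'=\frac{d_*\xi^2}{u_*},\qquad P=d_*x_*\big((u_*-4)\xi+2\xi^2\big),\qquad w=u_*\Big(\frac{u_*-4}{\xi^2}+\frac4\xi\Big).
\]
These values match the first piece at $\xi=1$, and they satisfy $(1/x')'=-2/x$ and $w'=-2P/x^2$. At $\xi=2$, using $1-\gamma=1/(4d_*)$, we find
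\[
\frac1d+\frac1{x'}=\frac{u_*+4}{4d_*}=\frac{1-\gamma}x,\qquad w=\frac{u_*(u_*+4)}4=\frac{(1-\gamma)P}{x^2}.
\]
This proves \eqref{eq:char} and \eqref{eq:adj}. Also $\int q=s_*+x_*(u_*+2)/d_*=1$.

The left side of \eqref{eq:adm} has derivative $(1-s)d'\ge0$. On $[s_*,\gamma]$ it equals $(1-s_*)d_*+\int_0^{s_*}d=\int qd$. Finally, multiplying $d$ and $x$ by the same constant preserves \eqref{eq:char} and \eqref{eq:adj}, so we can arrange $\int qd=1$.
\end{proof}

\subsection{The Optimal Rule}
With this weight, we define
\begin{equation}\label{eq:rule}
\omega(\alpha,X)\coloneqq\frac{\bar\sigma}{\max\{|Y\alpha|,\ |D^{1/2}Y\alpha|,\ |\alpha|/L\}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Duality.} Put $p\coloneqq qd^2$ and $y\coloneqq x\sqrt w$. By \eqref{eq:adj}, $(y^2)'=2y\sqrt p-2P$ and $y(\gamma)^2=(1-\gamma)P(\gamma)$. Let $\tilde x$ be a characteristic of any weight $\tilde d$. We integrate \eqref{eq:char} against $p$ and then use the derivative of $y^2/\tilde x$:
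\[
\int\frac p{\tilde d}=\frac{y(\gamma)^2}{\tilde x(\gamma)}+\int\Big(\frac{2P}{\tilde x}-\frac p{\tilde x'}\Big)
=\frac{\kappa^2x(0)^2}{\tilde x(0)}-\int\frac1{\tilde x'}\Big(\sqrt p-\frac{y\tilde x'}{\tilde x}\Big)^2 .
\]
For $(\tilde d,\tilde x)=(d,x)$ the square vanishes, so $x(0)=\kappa^{-2}$. In general,
\begin{equation}\label{eq:dual}
\kappa^2\,\tilde x(0)\int\frac{qd^2}{\tilde d}\le1 .
\end{equation}
Thus no characteristic of $d$ starts above $\kappa^{-2}$, and Lemma~\ref{lem:edge} gives $\lambda(d)\to\kappa^{-2}$.

\emph{Proof of (U).} Fix a unit vector $b$. Replacing each $R_{ii}$ by $\sqrt{1-\gamma i/n}$ changes $R$ by $o_{\mathbb P}(1)$ in norm. After this replacement, $|D^{1/2}Rb|$ is an $O(m^{-1/2})$-Lipschitz function of standard Gaussian variables. By \eqref{eq:adm}, its mean square is
\[
\sum_ib_i^2\Big((1-\gamma i/n)D_{ii}+\frac1m\sum_{j<i}D_{jj}\Big)\le1+o(1).
\]
So $|D^{1/2}Rb|\le1+o_{\mathbb P}(1)$, with bounds that do not depend on $b$. Since $|Rb|\to1$, the rule \eqref{eq:rule} is on target. Every exposure under it satisfies $\sigma\le\min\{L\sqrt M,\lambda(d)^{-1/2}\}$. Lemma~\ref{lem:price}(a) with $\mathcal K=\{|c|\le\sigma\le\kappa\}$ gives (U).

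\emph{Proof of (L).} Let $f$ be continuous and put $d_\epsilon\coloneqq d+\epsilon f$. Solve
\[
\Psi'=-\frac2{x_\epsilon},\qquad x_\epsilon'=\frac1{\Psi-1/d_\epsilon},\qquad x_\epsilon(\gamma)=x(\gamma),\qquad\Psi(\gamma)=\frac{1-\gamma}{x(\gamma)} .
\]
For small $|\epsilon|$ this gives a characteristic of $d_\epsilon$ that is differentiable in $\epsilon$. Since \eqref{eq:dual} is an equality at $\epsilon=0$, its left side is stationary there. Therefore
\[
\kappa^2x_\epsilon(0)=1+\epsilon\int qf+o(\epsilon).
\]

Let $\beta$ be an eigenvector for $\lambda(d)$ with $|\beta|=\kappa$, so that $|D^{1/2}R\beta|^2\to1$. Lemma~\ref{lem:edge}(a) for $d_\epsilon$ gives
\[
1+\epsilon\sum_if(\gamma i/n)(R\beta)_i^2\ge1+\epsilon\int qf+o(\epsilon)-o_{\mathbb P}(1).
\]
Using both signs of $\epsilon$, we conclude that $\sum_if(\gamma i/n)(R\beta)_i^2\to\int qf$. So \eqref{eq:profile} holds with $F(s)=(1-s)^{-1}\int_s^\gamma q$. This function is non-increasing, because $q\ge1$ and $\int q=1$ imply
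\[
(1-s)q(s)\ge1-s\ge\int_s^\gamma q .
\]
Thus $R\beta$ has a passive profile. Proposition~\ref{prop:transfer} and Lemma~\ref{lem:price}(b), with the constant control $\sigma=\kappa$, give (L).

\emph{Properties of $\kappa$.} The function $g(1-g)^2/(g-s)$ is a characteristic of the weight $1$. Since $d$ is not constant, $\int qd^2>(\int qd)^2=1$. Hence \eqref{eq:dual} gives $\kappa(1-g)<1$.

Along \eqref{eq:ode}, the quantity $J\coloneqq\log\big(\psi/((1+u)^2+\psi)^2\big)$ satisfies $dJ=-4\,du/((1+u)^2+\psi)$. Evaluating $J$ at both ends gives
\[
(1+\kappa)^2=\frac{9(1+2\gamma)}{2(1-\gamma)}\exp\int_{u_*}^\kappa\frac{4\,du}{(1+u)^2+\psi}.
\]
As $\gamma\to1$ we therefore have $\kappa\to\infty$ and $u_*\to5$. Since $J$ decreases, $\psi\le4(1+u)^4\exp J(\psi_*)$, which tends to zero for fixed $u$. By dominated convergence the integral tends to $\int_5^\infty4(1+u)^{-2}du=2/3$.
\end{proof}

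\section{Conclusion and Further Developments}
In the regime \eqref{eq:regime}, the BS formula for options on a freely managed TVS cannot be recovered by a better rolling-window estimate. With at least four observations per asset, the sample volatility is already minimax, and the formula must be replaced by the control problem on $\mathcal E_\gamma$. With fewer observations and no hedging costs, the rule \eqref{eq:rule} is minimax for calls and puts and is strictly cheaper.

Our results are asymptotic and concern unconstrained allocations. We have not determined the minimax price when $\gamma>1/4$ and hedging costs are present, and long-only mandates are a natural next case. The lower bound also uses the fact that the rule sees only the current allocation and the window. Feedback rules, such as those of Devanathan et al.\ (2026), lie outside this class, and our results give a pricing reason to study them for managed funds.

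\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Daluiso, R., Nastasi, E., Pallavicini, A. and Polo, S. (2021). Reinforcement learning for options on target volatility funds. arXiv:2112.01841.

Derezi\'nski, M., Liang, F., Liao, Z. and Mahoney, M. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. \emph{NeurIPS} 33.

Devanathan, N., Rueter, D., Boyd, S., Cand\`es, E., Hastie, T., Kochenderfer, M., Apoorv, A., Soronow, D. and Zamkovsky, I. (2026). Feedback control for target-volatility strategies. arXiv:2603.01298.

Donoho, D. and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

El Karoui, Nicole, Jeanblanc-Picqu\'e, M. and Shreve, S. (1998). Robustness of the Black and Scholes formula. \emph{Mathematical Finance} 8.

El Karoui, Nicole, Nguyen, D. H. and Jeanblanc-Picqu\'e, M. (1987). Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics} 20.

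El Karoui, Noureddine (2013). On the realized risk of high-dimensional Markowitz portfolios. \emph{SIAM Journal on Financial Mathematics} 4.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics} 50.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. \emph{Lecture Notes in Mathematics} 1317.

Hachem, W., Loubaton, P. and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. \emph{Annals of Applied Probability} 17.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1.

Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

Liu, X. and Gauthier, M. (2026). Structural limit of volatility target under stochastic volatility and discrete corrections. arXiv:2610.03280.

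Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statistics \& Probability Letters} 81.

Silverstein, J. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability} 13.

Torricelli, L. (2018). Volatility targeting using delayed diffusions. \emph{Applied Mathematical Finance} 25.
\par\endgroup
\end{document}
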